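\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand\E{\mathbb{E}}
\newcommand\RR{\mathbb{R}}
\newcommand\N{\mathcal{N}}
\newcommand\T{\mathcal{T}}
\newcommand\R{\mathcal{R}}
\newcommand\F{\mathcal{F}}
\newcommand\I{\mathcal{I}}
\newcommand\TV{d_{\mathrm{TV}}}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\cov{Cov}
\DeclareMathOperator\var{Var}
\DeclareMathOperator\diag{diag}

\title{A sharp threshold in the joint CLT for many Gaussian quadratic forms, with an application to spiked population models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
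We consider $k$ uncorrelated, standardized quadratic forms in $n$ real Gaussian variables, with $k$ proportional to $n$. Their matrices $A_j$ are deterministic. We assume that $\sum_jA_j^2$ is close to a multiple of the identity and that the products $A_iA_j$ satisfy two smallness conditions. Under these assumptions the joint central limit theorem has a sharp threshold: the forms can be coupled with independent normal variables, with vanishing mean squared error per form, if and only if $\lim k/n\le1/2$. Above the threshold the total variation distance to the normal law tends to one. The assumptions hold for generic families and for an explicit one. For forms observed in Gaussian noise we also bound the relative entropy of the whole vector throughout the subcritical range. As an application, we find the exact detection and estimation threshold of a Gaussian one-spike population model in which each sample is seen through its own projection, under a nondegeneracy condition on the projections.
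\end{abstract}

\section{Introduction}

This paper asks how many quadratic forms can satisfy a joint central limit theorem. Let $X\sim\N(0,I_n)$, let $A_1,\dots,A_k$ be deterministic real symmetric $n\times n$ matrices, and put
\begin{equation}\label{U}
U_j=\tfrac12\big(X^TA_jX-\tr A_j\big),\qquad 1\le j\le k .
\end{equation}
Bilinear forms in several jointly Gaussian vectors are of this type, once the vectors are stacked and whitened. For the moment, suppose that the $U_j$ are uncorrelated with unit variance. We compare $U=(U_1,\dots,U_k)^T$ with $G\sim\N(0,I_k)$.

When $k=1$, asymptotic normality is equivalent to $\|A_1\|\to0$. When $k$ is fixed, marginal convergence implies joint convergence \cite{PT}. Bai and Yao \cite{BY} and Wang, Su and Yao \cite{WSY} studied joint limits of a fixed number of sesquilinear forms with general entries, and used them to describe the outliers of spiked sample covariance matrices. At the other extreme, when $k>n$ the vector $U$ lies on a set of dimension smaller than $k$. So joint normality must break down somewhere between these two cases.

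For growing $k$, the Malliavin--Stein method bounds the squared Wasserstein distance by a multiple of $\sum_{i,j}\var(X^TA_iA_jX)$; see \cite{LNP}. For the families considered here this sum has order $k^2/n$. It gives a vanishing error per form only when $k=o(n)$. Barvinok and Rudelson \cite{BR} analysed the Fourier transform of $U$ under a condition that forces $k=O(\sqrt n)$. For the entries of a Wishart matrix, the order of the threshold for convergence in total variation was found in \cite{BDER,JL}, and for many subsets of entries in \cite{BBH}. These results do not locate a transition in the regime where $k$ is proportional to $n$.

Sharp transitions are familiar in a neighbouring subject. A spiked random matrix with a Gaussian spike is a family of quadratic forms observed in strong noise. Its top eigenvalue leaves the bulk at the threshold of \cite{BBP,BS}, and this is also the threshold for detecting or estimating the spike \cite{OMH,PWBM,LM}. There are extensions to inhomogeneous variances \cite{BeR,GKKZ,DK} and to several views \cite{YSL}. The spectral transition is known for very general Gaussian noise \cite{BCSH}. For a linear number of measurements, as in phase retrieval, exact thresholds have been obtained by averaging over a random design \cite{BKMMZ,MM}.

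We show that the breakdown of the joint CLT and the transition of spiked models are two cases of one theorem. Both occur when the spectral radius of the map $B\mapsto\sum_jA_jBA_j$ crosses one. If there is no noise and $\sum_jA_j^2$ is a multiple of the identity, this radius is $2k/n$, so the critical number of forms is $n/2$. The theorem needs two smallness conditions on the products $A_iA_j$, but it needs no randomness and no block structure in the matrices. Its restrictions are as follows. The vector $X$ is real Gaussian. Either $\sum_jA_j^2$ is nearly scalar, or the noise dominates every linear combination of the forms. Without noise, convergence below the threshold is proved in the normalized Wasserstein distance only.

The proof combines two exact identities for the conditional mean of $X$ with the Cram\'er--Rao inequality. Some of the tools are borrowed. Revealing a little information about $X$ follows \cite{Mon,Eld}. Integrating a two-parameter differential inequality is in the spirit of \cite{AB}. The parameter $\theta$ below measures crossing terms, like the parameters of \cite{Tro,BBvH,BKNPW}.

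Section \ref{main} states and proves the main theorem. Section \ref{app} gives two applications, which are proved in Section \ref{proofs}. Auxiliary lemmas are in the Appendix.

\section{Main result: the threshold for joint normality}\label{main}

We allow additive noise. Let $V=\cov(U)$, so that $V_{ij}=\frac12\tr A_iA_j$. Assume that $v:=\|V\|\le1$, and set
\[
Y=U+Z,\qquad Z\sim\N(0,I-V)\ \text{ independent of }X .
\]
Then $\cov(Y)=I$, and the noiseless case is $V=I$. Any family of forms plus independent Gaussian noise, with invertible total covariance, takes this shape after whitening. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

Let $W_2$ be the quadratic Wasserstein distance, and let $D(Y)$ be the relative entropy of $Y$ with respect to $G$. The best squared projection of $X$ on a unit vector $\hat x(Y)$ is
\[
\rho(Y)=\sup_{\hat x}\frac1n\E\big(\hat x(Y)^TX\big)^2=\frac1n\E\big\|\E[XX^T\mid Y]\big\| .
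\]
For a symmetric $n\times n$ matrix $B$, define
\[
\T(B)=\sum_jA_jBA_j,\qquad \R(B)=\big[\tr(A_iBA_j)\big]_{i,j\le k}.
\]
Thus $\R(I)=2V$ and $\tr\T(I)=2\tr V$. Given a positive definite weight matrix $\Omega$, our two parameters are
\begin{align*}
\theta&=\sup\Big\{\Big|\sum_{i,j}(A_ib_j)^T\Omega\,(A_jb_i)\Big| : b_j\in\RR^n,\ \sum_j|b_j|^2=1\Big\},\\
\kappa&=\sup\big\{\|\R(B)\|_F^2 : B=B^T,\ \tr B=0,\ \|B\|_F=1\big\}.
\end{align*}
Both $\theta$ and $\sqrt\kappa$ are operator norms of explicit matrices.

\begin{theorem}\label{thm}
Consider a sequence of families with $n\to\infty$. Suppose that there are constants $L\ge1$ and $\lambda\ge0$, and weights $I\preceq\Omega\preceq LI$, such that $\|\T(\Omega)-\lambda\Omega\|\to0$. Assume one of the following:
\begin{itemize}
\item[(a)] $\Omega=I$, $\theta\log n\to0$ and $\kappa\to0$;
\item[(b)] $v\log n\to0$.
\end{itemize}
Then:
\begin{itemize}
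\item[(i)] $n^{-1}W_2^2(Y,G)\to0$ if and only if $\lambda\le1$.
\item[(ii)] If $\lambda<1$ and $\limsup v<1$, then $D(Y)=O(1+n\kappa)$ and $\rho(Y)\to0$.
\item[(iii)] If $\lambda>1$, then $\liminf n^{-1}W_2^2(Y,G)>0$ and $\TV(Y,G)\to1$. If in addition $n\kappa=O(1)$, then $\liminf\rho(Y)>0$.
\end{itemize}
In particular, if $V=I$, (a) holds and $\lambda>0$, then $k/n\to\lambda/2$, and $k^{-1}W_2^2(U,G)\to0$ if and only if $\lim k/n\le1/2$.
\end{theorem}

\begin{remark}
When $n\kappa=O(1)$, the relative entropy in (ii) is bounded. The law of $Y$ is then contiguous to that of $G$, so no test distinguishes them with vanishing errors.
\end{remark}

\begin{remark}
The condition $\kappa\to0$ cannot be removed from (a). Take the standardized entries of a $p\times p$ Wishart matrix with $N$ degrees of freedom, where $p/N\to\lambda\in(0,1)$. Here $n=pN$, $V=I$, $\T(I)=\frac{p+1}NI$ and $\theta\le2/N$. The standardized Mar\v cenko--Pastur law is not a semicircle, so the Hoffman--Wielandt inequality gives $\liminf n^{-1}W_2^2(U,G)>0$.
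\end{remark}

We deduce the theorem from two bounds for fixed $n\ge2$. In the rest of this section we assume
\begin{equation}\label{L}
I\preceq\Omega\preceq LI,\qquad\T(I)\preceq LI ,
\end{equation}
so that $\tr V^2\le\tr V\le Ln/2$. For $t\ge0$ let
\[
Y_t=e^{-t/2}Y+\sqrt{1-e^{-t}}\,G,
\]
with $G$ independent of $(X,Z)$. This is the vector $Y$ of the rescaled family $(e^{-t/2}A_j)$.

\begin{proposition}\label{sub}
Suppose that either $\Omega=I$ and $\T(I)\preceq I$, or $\T(\Omega)\preceq(1-v)\Omega$. If $0<\varepsilon\le1$ and $\theta\log n\le\varepsilon^2/32$, then
\[
D(Y_\varepsilon)+n\rho(Y_\varepsilon)^2\le K\varepsilon^{-6}(1+n\kappa),
\]
where $K$ depends only on $L$.
\end{proposition}

\begin{proposition}\label{super}
Suppose that $\T(\Omega)\succeq(1+\delta)\Omega$ with $0<\delta\le1$. There are $c,K>0$, depending only on $\delta$ and $L$, such that $\theta\le c$ implies
\[
W_2^2(Y,G)\ge cn,\qquad \TV(Y,G)\ge1-Kn^{-2/3},\qquad\rho(Y)\ge c(1+n\kappa)^{-2}.
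\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm}]
Since $\T(I)\preceq\T(\Omega)$, condition \eqref{L} holds after enlarging $L$. By Lemma \ref{mom}(iii), assumption (b) also implies $\theta\log n\to0$ and $\kappa\to0$. Part (iii) now follows from Proposition \ref{super}.

For (ii), choose $\varepsilon\in(0,1]$ with $e^\varepsilon\lambda<1$ and $e^\varepsilon\limsup v<1$. For large $n$, Proposition \ref{sub} applies to the family $(e^{\varepsilon/2}A_j)$. Its vector at time $\varepsilon$ has the law of $Y$, jointly with $X$.

Finally let $\lambda\le1$, and fix $\varepsilon\in(0,1]$. For large $n$, Proposition \ref{sub} applies to $(e^{-\varepsilon/2}A_j)$. Talagrand's inequality then gives $W_2^2(Y_{2\varepsilon},G)\le2D(Y_{2\varepsilon})=o(n)$. Couple $Y$ and $Y_t$ by using the same $X$ and the same standard vector for their noises. This gives
\[
W_2^2(Y,Y_t)\le(1-e^{-t/2})^2\tr V+\big\|(I-e^{-t}V)^{1/2}-(I-V)^{1/2}\big\|_F^2\le2t\tr V\le Ltn .
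\]
Take $t=2\varepsilon$, and let $n\to\infty$ and then $\varepsilon\to0$. Together with (iii), this proves (i).
\end{proof}

\subsection{Two identities}

Let $(X_q)_{0\le q\le1}$ be a standard Brownian motion in $\RR^n$ with $X_1=X$, independent of the noise. For $0\le q<1$ and $t>0$, let $\F=\sigma(X_q,Y_t)$. Let $p(y\mid x)$ be the density of $Y_t$ given $X_q=x$, and let $\gamma$ be the density of $G$. The derivatives $\partial_j$ and $\nabla$ act on $y$, and functions of $(x,y)$ are evaluated at $(X_q,Y_t)$. Define
\[
m=\E[X\mid\F],\quad C=\cov(X\mid\F),\quad s=-\nabla\log p,\quad r=s-Y_t,\quad H=\nabla r,
\]
and the following functions of $(q,t)$:
\begin{gather*}
a=\E\,m^T\Omega m,\qquad b=\E\|C\|_F^2,\qquad d=\E\|\nabla m\|_F^2,\\
\I=\E|r|^2,\qquad h=\E\|H\|_F^2,\qquad D(q,t)=\E\log(p/\gamma).
\end{gather*}
Thus $D(0,t)=D(Y_t)$, and $\I$ is a relative Fisher information. Lemma \ref{calc} gives
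\begin{equation}\label{der}
-\partial_ta\ge d,\quad\partial_qa\ge b,\quad-\partial_t\I=\I+h,\quad\partial_q\I\ge0,\quad-\partial_tD=\I/2 .
\end{equation}

\emph{Convention.} In computations at a fixed $(q,t)$, the symbols $A_j,U,Z,Y,V,\T,\R$ refer to the family rescaled by $e^{-t/2}$. The numbers $v,\theta,\kappa$ keep their original values, which remain upper bounds. We write $\Sigma=\cov(Z)=I-V\succeq(1-e^{-t})I$.

Differentiating $p$ gives
\begin{equation}\label{score}
s=\E[\Sigma^{-1}Z\mid\F],\qquad I+H=\Sigma^{-1}-\cov(\Sigma^{-1}Z\mid\F)\preceq\Sigma^{-1}.
\end{equation}
Likewise, every derivative of $m$ or $s$ is a polynomial in conditional moments of $(X,Z)$, and so has moments of all orders. A cutoff argument therefore justifies
\begin{equation}\label{ibp}
\E[s_j\phi]=\E[\partial_j\phi]
\end{equation}
for all the functions $\phi$ used below. In particular $\E s=0$ and $\E sY^T=I$. Hence
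\begin{equation}\label{CR}
\E rY^T=0,\qquad\E H=\E rr^T\succeq0 .
\end{equation}
The second relation is the Cram\'er--Rao inequality. From $\E[m\mid X_q]=X_q$, \eqref{score} and \eqref{CR} we get
\begin{equation}\label{prior}
qn\le a\le Ln,\qquad\I\le\tr(\Sigma^{-1}-I)\le\frac{Ln}{1-e^{-t}} .
\end{equation}

Let $M(x)=[A_1x,\dots,A_kx]$ and $\Gamma_\Omega=M(m)^T\Omega M(m)$. Then $\Gamma_I=\R(mm^T)$ and $\tr\Gamma_\Omega=m^T\T(\Omega)m$.

\begin{lemma}\label{id}
At every $(q,t)$,
\begin{gather}
\Big|a-q\tr\Omega-(1-q)^2\,\E\big[m^T\T(\Omega)m+\tr(H\Gamma_\Omega)\big]\Big|\le\theta d,\label{square}\\
2\tr(\Sigma\,\E H)+(1-q)\,\E\tr\big[H(\Gamma_I+\R(C))\big]=2q\tr V-\E\Big[X_q^T\sum_jA_j\partial_jm\Big].\label{euler}
\end{gather}
The right side of \eqref{euler} is at most $Lqn+\sqrt{Lqnd}$.
\end{lemma}

\begin{proof}
Put $J=I+H=\nabla s$ and $\partial_j^*=s_j-\partial_j$. The vector $X-X_q\sim\N(0,(1-q)I)$ is independent of $(X_q,Z)$, and the gradient of $U_j$ in $X$ is $A_jX$. For a test function $\phi(X_q,Y)$, Gaussian integration by parts and \eqref{ibp} give
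\[
\E[(X-X_q)\phi]=(1-q)\sum_j\E[A_jm\,\partial_j\phi]=(1-q)\,\E\Big[\phi\sum_j\partial_j^*(A_jm)\Big].
\]
Therefore
\[
m-X_q=(1-q)\sum_j\partial_j^*(A_jm).
\]
Since $\partial_i\partial_j^*=\partial_j^*\partial_i+J_{ij}$, we have $\E[\partial_i^*\phi\,\partial_j^*\psi]=\E[J_{ij}\phi\psi+\partial_j\phi\,\partial_i\psi]$. It follows that
\[
\E(m-X_q)^T\Omega(m-X_q)=(1-q)^2\,\E\Big[\tr(J\Gamma_\Omega)+\sum_{i,j}(A_i\partial_jm)^T\Omega(A_j\partial_im)\Big].
\]
The left side equals $a-q\tr\Omega$. The last sum is at most $\theta\|\nabla m\|_F^2$ in absolute value. This proves \eqref{square}.

For \eqref{euler}, start from $k=\E s^TY=\E s^TZ+\E s^TU$. Integration by parts in $Z$ gives $\E s^TZ=\tr(\Sigma\,\E J)$. Next, $\E s=0$ implies
\begin{align*}
2\E s^TU&=\sum_j\E[s_jX_q^TA_jm]+\sum_j\E[s_j(X-X_q)^TA_jX]\\
&=\E\Big[X_q^T\sum_jA_j\partial_jm\Big]+(1-q)\,\E\tr\big[J\,\R(XX^T)\big].
\end{align*}
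Now substitute $J=I+H$, $k=\tr\Sigma+\tr V$, $\E\tr\R(XX^T)=2\tr V$ and $\E[XX^T\mid\F]=mm^T+C$. This gives \eqref{euler}. The final assertion follows from $|\sum_jA_j\partial_jm|^2\le\|\T(I)\|\,\|\nabla m\|_F^2$.
\end{proof}

These identities explain the threshold. Take $\Omega=I$ and $\T(I)=\lambda I$, and ignore the terms involving $q$ or $\theta$. Then \eqref{square} says that $(1-\lambda)a=\E\tr(H\Gamma_I)$. If $\R(C)$ were deterministic, \eqref{euler} and \eqref{CR} would make the right side nonpositive, which forces $a=0$ when $\lambda<1$. The next lemma controls the randomness of $\R(C)$. Until the end of Section \ref{below}, $K$ denotes constants that depend only on $L$.

\begin{lemma}\label{thermal}
If $\Sigma\succeq\delta I$, then
\[
-\E\tr[H\R(C)]\le K\Big(\sqrt{h(1+\kappa b)}+\sqrt a+\sqrt{d/\delta}\Big).
\]
\end{lemma}

\begin{proof}
Let $\zeta=\E[|X|^2\mid\F]$, so that $|m|^2\le\zeta$ and $\E(\zeta-n)^2\le2n$. Put $w=(1-|m|^2/n)_+$. Since $\tr C=\zeta-|m|^2\ge0$, we have $|n^{-1}\tr C-w|\le|\zeta-n|/n$. Split $C$ into its scalar and traceless parts, and use $\|\R(I)\|_F^2\le2Ln$. This gives
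\begin{equation}\label{RC}
\E\|\R(C)-2wV\|_F^2\le8L+2\kappa b .
\end{equation}
It remains to bound $\E[w\tr(HV)]$ from below. Two applications of \eqref{ibp} give
\begin{align*}
\E[w\tr(HV)]&=\E[w\,r^TVr]+\E[w\,Y^TVr]-\E[\nabla w^TVr],\\
\E[w\,Y^TVr]&=\E[w(\tr V-Y^TVY)]+\E[\nabla w^TVY].
\end{align*}
We have $w\,r^TVr\ge0$ and $\E Y^TVY=\tr V$. Hence
\[
\E[w\tr(HV)]\ge\E[(1-w)(Y^TVY-\tr V)]+\E[\nabla w^TV(Y-r)].
\]
The first term is at least $-K\sqrt a$, because $\E(1-w)^2\le a/n$ and $\var(Y^TVY)\le Kn$ by Lemma \ref{mom}(i). For the second, $\nabla w$ vanishes almost everywhere on $\{|m|^2\ge n\}$, so $|\nabla w|\le2n^{-1/2}\|\nabla m\|_F$. By \eqref{score} and \eqref{CR},
\[
\E|V(Y-r)|^2=\tr\big[V^2(I+\E H)\big]\le Ln/\delta .
\]
So the second term is at least $-K\sqrt{d/\delta}$.
\end{proof}

\subsection{Below the threshold}\label{below}

\begin{proof}[Proof of Proposition \ref{sub}]
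Let $\delta=\varepsilon/4$. We work in the region $0\le q\le1/2$, $2\delta\le t\le4\delta$, where $1-e^{-t}\ge\delta$.

\emph{Step 1: a differential inequality.} We claim that
\begin{equation}\label{cases}
m^T\T(\Omega)m+\tr(H\Gamma_\Omega)\le e^{-t}m^T\Omega m+\tr(H\Gamma_I).
\end{equation}
This is immediate under the first hypothesis. Under the second, $v<1$ and \eqref{score} gives $H\preceq\frac v{1-v}I$. The matrix $\Gamma_\Omega-\Gamma_I$ is positive semidefinite, with trace at most $m^T\T(\Omega)m$. For the rescaled family, $\T(\Omega)\preceq e^{-t}(1-v)\Omega$. These three facts give \eqref{cases}.

By \eqref{square} and \eqref{cases},
\[
\delta a\le Lqn+\theta d+(1-q)^2\,\E\tr(H\Gamma_I).
\]
Eliminate the last term using \eqref{euler} and Lemma \ref{thermal}. Since $2(1-q)\tr(\Sigma\,\E H)\ge\delta\I$, we obtain
\[
\delta(a+\I)\le\theta d+K\Big(qn+\sqrt{qnd}+\sqrt{h(1+\kappa b)}+\sqrt a+\sqrt{d/\delta}\Big).
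\]
Let $\Psi=a+\I$. By \eqref{der}, $d+h\le-\partial_t\Psi$ and $b\le\partial_q\Psi$. Use $K\sqrt a\le\delta a/2+K^2/(2\delta)$, and apply Young's inequality to the other square roots. We find a constant $K_1=K_1(L)$ such that, for every $\beta\in(0,1]$,
\begin{equation}\label{pde}
\delta\Psi\le-(\beta+2\theta)\,\partial_t\Psi+\frac{K_1\kappa}\beta\,\partial_q\Psi+\frac{K_1}\beta\Big(qn+\frac1\delta\Big).
\end{equation}

\emph{Step 2: integration.} Fix $q_0\in[0,1/4]$. Put $\beta(u)=\frac14\delta^2e^{-\delta u/4}$, and follow the curve
\[
t'(u)=-\beta(u)-2\theta,\qquad q'(u)=K_1\kappa/\beta(u),\qquad(q(0),t(0))=(q_0,4\delta).
\]
Stop at the first time $u_1$ at which $u=\delta^{-1}\log n$ or $q(u)=1/2$. We have $\int_0^\infty\beta=\delta$ and $2\theta u_1\le\delta$, so the curve stays in the region. Moreover,
\begin{equation}\label{qu}
q(u)\le q_0+16K_1\kappa\delta^{-3}e^{\delta u/4}.
\end{equation}
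Along the curve, \eqref{pde} reads $\frac{d}{du}\Psi\ge\delta\Psi-K_1(qn+\delta^{-1})/\beta$. Hence
\[
\Psi(q_0,\varepsilon)\le e^{-\delta u_1}\Psi\big(q(u_1),t(u_1)\big)+\frac{4K_1}{\delta^2}\int_0^{u_1}e^{-3\delta u/4}\Big(nq(u)+\frac1\delta\Big)\,du .
\]
By \eqref{qu}, the second term is at most $K\delta^{-6}(1+n\kappa+nq_0)$. In the first term, $\Psi\le2Ln/\delta$ by \eqref{prior}. Either $e^{-\delta u_1}=1/n$, or $q(u_1)=1/2$, in which case \eqref{qu} gives $e^{-\delta u_1}\le64K_1\kappa\delta^{-3}$. In both cases
\begin{equation}\label{Psi}
a(q_0,\varepsilon)+\I(q_0,\varepsilon)\le K\varepsilon^{-6}(1+n\kappa+nq_0).
\end{equation}

\emph{Step 3: conclusion.} The logarithmic Sobolev inequality gives $D(Y_\varepsilon)\le\I(0,\varepsilon)/2$, which proves the entropy bound.

Now take $q_0=1/(4n)$ and $a_*=a(q_0,\varepsilon)$. By \eqref{der}, some $q\le q_0$ has $b(q,\varepsilon)\le4na_*$. At this point,
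\[
\E|m|^4\le n\E|m|^2+\E\big[|m|^2(\zeta-n)\big]\le na_*+\tfrac12\E|m|^4+n .
\]
By Jensen's inequality,
\[
n^2\rho(Y_\varepsilon)^2\le\E\|C+mm^T\|_F^2\le2b+2\E|m|^4\le12n(a_*+1).
\]
The bound on $\rho$ now follows from \eqref{Psi}.
\end{proof}

\subsection{Above the threshold}

\begin{proof}[Proof of Proposition \ref{super}]
Constants now depend on $\delta$ and $L$. Let $\tau=\delta/50$, and let $0<q\le\tau$ be chosen below.

\emph{Step 1: relative entropy.} For $t\le5\tau$ we have $(1-q)^2e^{-t}(1+\delta)\ge1+\delta/2$. Also $0\preceq\Gamma_\Omega\preceq L\Gamma_I$, so $\E\|\Gamma_\Omega\|_F^2\le K\sqrt{an}$ by Lemma \ref{mom}(ii). Thus \eqref{square} gives
\[
\tfrac\delta2a\le K\sqrt h\,(an)^{1/4}+\theta d .
\]
With $\alpha(t)=a(q,t)/n$, this implies
\begin{equation}\label{alpha}
\alpha(t)\le K(h/n)^{2/3}+K\theta d/n .
\end{equation}
Put $\Delta=D(Y_\tau)/n$, and let $t_0\in\{\tau,3\tau\}$. Lemma \ref{calc} gives $D(q,t_0)\le n(\Delta+q\alpha(t_0))$. By \eqref{der},
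\[
\int_{t_0+\tau}^{t_0+2\tau}h\,dt\le\I(q,t_0+\tau)\le\frac2\tau D(q,t_0),\qquad\int_{t_0+\tau}^{t_0+2\tau}d\,dt\le Ln .
\]
At some time in this interval, both $h$ and $d$ are at most three times their averages. Apply \eqref{alpha} at that time. Since $\alpha$ is nonincreasing,
\[
\alpha(t_0+2\tau)\le K\big(\Delta+q\alpha(t_0)\big)^{2/3}+K\theta .
\]
Suppose that $\theta\le q^2$ and $\Delta\le q^2$. Starting from $\alpha(\tau)\le L$, we get $\alpha(3\tau)\le Kq^{2/3}$, and then $\alpha(5\tau)\le Kq^{10/9}$. These constants do not depend on $q$. For a sufficiently small $q=q(\delta,L)$, this contradicts the bound $\alpha\ge q$ of \eqref{prior}. With $c_1=q^2$, we conclude that $\theta\le c_1$ implies
\begin{equation}\label{big}
D(Y_\tau)\ge c_1n .
\end{equation}

\emph{Step 2: Wasserstein distance.} The relative entropy between the laws $\N(e^{-\tau/2}y,(1-e^{-\tau})I)$ at two points $y$ and $y'$ is at most $|y-y'|^2/(2\tau)$. By joint convexity, $D(Y_\tau)\le W_2^2(Y,G)/(2\tau)$. Now use \eqref{big}.

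\emph{Step 3: total variation.} Work at $(q,t)=(0,\tau)$. Let $\ell=\log(p/\gamma)$, so that $\nabla\ell=-r$. The Gaussian Poincar\'e inequality in $(X,Z)$ gives
\[
\var\ell(Y_\tau)\le\E\big[r^T(\R(XX^T)+\Sigma)r\big]\le\E\big[(1+\|\R(XX^T)\|)\,|r|^2\big].
\]
By \eqref{score}, $r=\E[\Sigma^{-1}VZ-U\mid\F]$. The vector inside this conditional expectation is a Gaussian polynomial of degree two, with mean squared norm at most $Kn$. Hypercontractivity gives $\E|r|^3\le Kn^{3/2}$. By H\"older's inequality and Lemma \ref{mom}(ii), $\var\ell(Y_\tau)\le Kn^{4/3}$.

By \eqref{big} and Chebyshev's inequality, the set $\{\ell\ge c_1n/2\}$ has probability at least $1-Kn^{-2/3}$ under $Y_\tau$. Under $G$ it has probability at most $e^{-c_1n/2}$. Finally, $\TV(Y,G)\ge\TV(Y_\tau,G)$.

\emph{Step 4: estimation.} Keep $q=0$, so that $m=0$ by the symmetry $X\mapsto-X$. By \eqref{big}, the logarithmic Sobolev inequality, \eqref{der} and \eqref{prior}, there is $t\in[\tau/2,\tau]$ with
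\begin{equation}\label{goodt}
\I\ge2c_1n,\qquad h\le Kn .
\end{equation}
At this point \eqref{euler} reads $2\I=-\E\tr[H(\R(C)-2V)]$. Since $w=1$, \eqref{RC} gives $1+\kappa b\ge cn$. Also $b\ge n$, because $\E C=I$. Hence $b\ge cn^2/(1+n\kappa)$. From $\|C\|_F^2\le\|C\|^{1/2}(\tr C)^{3/2}$ and $\E|X|^6\le15n^3$, we obtain
\begin{equation}\label{top}
\E\|C\|\ge\frac{(\E\|C\|_F^2)^2}{15n^3}.
\end{equation}
Thus $\rho(Y_t)\ge c(1+n\kappa)^{-2}$. Adding noise cannot increase $\rho$, so the same bound holds at time zero.
\end{proof}

\section{Two applications}\label{app}

\subsection{Application 1: explicit and generic families of forms}

Let $\mathbb F$ be the field with $n$ elements, where $n\ge4$ is a power of two. Let $\psi(\xi)=(-1)^{\mathrm{Tr}\,\xi}$ be its canonical additive character, and fix $g\ne0$ with $\psi(g)=1$. Index the coordinates of $X$ by $\mathbb F$, and define
\begin{equation}\label{expl}
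U_u=\frac1{\sqrt{2n}}\sum_{\xi\in\mathbb F}\psi(g\xi/u)\,X(\xi)X(\xi+u),\qquad u\in\mathbb F\setminus\{0\}.
\end{equation}
These $n-1$ forms are uncorrelated and have unit variance.

\begin{theorem}\label{explicit}
Let $U$ consist of any $k$ of the forms \eqref{expl}, where $k/n\to\alpha\in(0,1]$.
\begin{itemize}
\item[(i)] $k^{-1}W_2^2(U,G)\to0$ if and only if $\alpha\le1/2$. If $\alpha>1/2$, then $\TV(U,G)\to1$.
\item[(ii)] Fix $\sigma>0$, and let $Y=(U+\sigma G')/\sqrt{1+\sigma^2}$ with an independent standard normal $G'$. If $2\alpha<1+\sigma^2$, then $D(Y)=O(1)$ and $\rho(Y)\to0$. If $2\alpha>1+\sigma^2$, then $\TV(Y,G)\to1$ and $\liminf\rho(Y)>0$.
\end{itemize}
\end{theorem}

The value $1/2$ is also the typical one.

\begin{theorem}\label{generic}
Let $k/n\to\alpha\in(0,\infty)$. Choose a uniformly random $k$-dimensional subspace of the symmetric matrices, and a basis $(A_j)$ of it with $V=I$. Then the conclusions of Theorem \ref{explicit}(i) hold in probability for the conditional law of $U$ given the matrices.
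\end{theorem}

\subsection{Application 2: a spiked population seen through varying projections}

Let $u\sim\N(0,I_p)$, $f\sim\N(0,I_N)$ and $z_1,\dots,z_N\sim\N(0,I_p)$ be independent. Given $\beta>0$ and known matrices $0\preceq P_i\preceq I_p$, we observe
\begin{equation}\label{spike}
\xi_i=\sqrt{\beta/p}\;f_i\,P_i^{1/2}u+z_i,\qquad1\le i\le N .
\end{equation}
If every $P_i$ is the identity, this is a sample from a population with covariance $I+\beta uu^T/p$, whose spike tends to $1+\beta$. If $P_i$ is a projection, only that projection of the $i$th sample is informative. This covers missing coordinates and compressed samples. A general $P_i$ plays the role of a noise precision matrix. The $P_i$ need not commute.

\begin{theorem}\label{spiked}
Let $p/N\to y\in(0,\infty)$. Assume that for some constant $c_0>0$,
\[
\tr(P_iP_l)\ge c_0p\quad\text{for all }i,l,\qquad\frac1N\sum_iP_i\succeq c_0I .
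\]
Let $\mu$ be the largest eigenvalue of $[\tr(P_iP_l)]_{i,l\le N}$, and suppose that $\beta_c=\lim p/\sqrt\mu$ exists.
\begin{itemize}
\item[(i)] If $\beta<\beta_c$, the relative entropy of $(\xi_i)$ with respect to the pure noise $(z_i)$ is bounded. Every unit vector estimator $\hat u$ satisfies $p^{-1}\E(\hat u^Tu)^2\to0$.
\item[(ii)] If $\beta>\beta_c$, the total variation distance between $(\xi_i)$ and $(z_i)$ tends to one. Some unit vector estimator satisfies $\liminf p^{-1}\E(\hat u^Tu)^2>0$.
\end{itemize}
\end{theorem}

\begin{remark}
For $P_i=I$ we have $\mu=pN$, and the critical spike is the classical value $1+\sqrt y$. This is where the limiting eigenvector projection studied in \cite{WSY} vanishes. The estimator in (ii) is built from a posterior second moment matrix. We make no claim about the cost of computing it.
\end{remark}

\section{Proofs of Theorems \ref{explicit}, \ref{generic} and \ref{spiked}}\label{proofs}

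\subsection{Proof of Theorem \ref{explicit}}

For $e=(u,w)\in\mathbb F^2$, define the orthogonal matrix $S_e$ by $(S_ex)(\xi)=\psi(w\xi)x(\xi+u)$. It is symmetric when $\psi(uw)=1$. The matrices $n^{-1/2}S_e$ form an orthonormal basis of $\RR^{n\times n}$, and $S_0=I$. For $e'=(u',w')$,
\[
S_eS_{e'}=\pm S_{e+e'},\qquad S_eS_{e'}=\chi(e,e')S_{e'}S_e,\qquad\chi(e,e')=\psi(uw'+u'w).
\]
Our forms have matrices $A_e=\sqrt{2/n}\,S_e$, where $e$ ranges over a set $\mathcal E$ of $k$ points $(u,g/u)$. Hence $V=I$ and $\T(I)=(2k/n)I$.

Let $\nu(z)$ be the number of pairs $(e,e')\in\mathcal E^2$ with $e+e'=z$. If $z\ne0$, this equation determines $u+u'$ and $uu'$, so $\nu(z)\le2$. For traceless $B$ it follows that
\[
\|\R(B)\|_F^2=\frac4{n^2}\sum_{z\ne0}\nu(z)(\tr S_zB)^2\le\frac8n\|B\|_F^2 .
\]
Thus $\kappa\le8/n$. Next,
\[
\sum_{e,e'}(A_eb_{e'})^T(A_{e'}b_e)=\frac2n\sum_{e,e'}\chi(e,e')(S_{e'}b_{e'})^T(S_eb_e).
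\]
So $\theta\le2\|\chi_{\mathcal E}\|/n$, where $\chi_{\mathcal E}$ is the restriction of $\chi$ to $\mathcal E\times\mathcal E$. The full $n^2\times n^2$ matrix $\chi$ is $n$ times an orthogonal matrix. Therefore
\[
\tr\chi_{\mathcal E}^4=\sum_{z,z'}\nu(z)\chi(z,z')\nu(z')\le n\sum_z\nu(z)^2\le3nk^2,
\]
and $\theta\le3n^{-1/4}$. Apply Theorem \ref{thm} under (a), with $\lambda=2\alpha$ for part (i) and $\lambda=2\alpha/(1+\sigma^2)$ for part (ii). \qed

\subsection{Proof of Theorem \ref{generic}}

Generate the subspace by independent GOE matrices $F_1,\dots,F_k$, scaled so that
\[
\E[F_jBF_j]=\frac2{n(n+1)}\big((\tr B)I+B^T\big).
\]
A subscript $F$ marks the quantities of this family. The matrix $V_F$ is a normalized Gram matrix of $k=O(n)$ Gaussian vectors in dimension $n(n+1)/2$, so $\E\|V_F-I\|\to0$. Also $\E\|\T_F(I)\|\le k\E\|F_1\|^2=O(1)$.

Consider the following three matrix-valued bilinear expressions $\Phi(F,F')$:
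\[
\sum_jF_jF_j',\qquad[F_j'F_i]_{i,j\le k},\qquad B\mapsto[\tr(F_iBF_j')]_{i,j\le k}.
\]
At $F'=F$ they are $\T_F(I)$, a symmetric block matrix of norm $\theta_F$, and the map $\R_F$. Their means are $(2k/n)I$, $(2/n)I$, and a map that vanishes on traceless matrices.

Now let $F'$ be an independent copy of $F$. Jensen's inequality and the rotation $(F\pm F')/\sqrt2$ give
\[
\E\|\Phi(F,F)-\E\Phi(F,F)\|\le2\E\|\Phi(F,F')\| .
\]
Given $F$, the matrix $\Phi=\Phi(F,F')$ is centered Gaussian. Write $t_F=\|\T_F(I)\|$. By the covariance formula above, the conditional means of $\Phi\Phi^T$ and $\Phi^T\Phi$ have norms at most
\[
\frac{2t_F}n,\qquad\max\Big\{\frac{2k(2v_F+\theta_F)}{n^2},\frac{2t_F}n\Big\},\qquad\max\Big\{\frac{4v_F}n,\frac{4kt_F}{n^2}\Big\}
\]
in the three cases. Here $\theta_F\le2v_F$, by the proof of Lemma \ref{mom}(iii). The noncommutative Khintchine inequality now gives $\E\|\Phi\|=O(\sqrt{\log n/n})$. Hence, in probability,
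\[
\|\T_F(I)-2\alpha I\|\to0,\qquad\theta_F\log n\to0,\qquad\kappa_F\to0 .
\]
Take $A_i=\sum_j(V_F^{-1/2})_{ij}F_j$. Any other admissible basis only rotates $U$. We have $\theta\le\|V_F^{-1}\|\theta_F$ and $\kappa\le\|V_F^{-1}\|^2\kappa_F$, while $\T(I)$ lies between $\|V_F\|^{-1}\T_F(I)$ and $\|V_F^{-1}\|\T_F(I)$. So Theorem \ref{thm} applies under (a), with $\lambda=2\alpha$, on events of probability tending to one. \qed

\subsection{Proof of Theorem \ref{spiked}}

Let $X=(u,f)$ and $n=p+N$. The coordinates of the signal in \eqref{spike} are forms \eqref{U}, indexed by $(i,j)$ with $i\le N$ and $j\le p$. Their matrices are
\[
A^0_{ij}=\sqrt{\beta/p}\begin{pmatrix}0&P_i^{1/2}e_je_i^T\\e_ie_j^TP_i^{1/2}&0\end{pmatrix}.
\]
Their covariance $V_0$ is block diagonal with blocks $\beta P_i/p$. So $\|V_0\|=O(1/n)$ and $\tr V_0^2=O(1)$. The corresponding map $\T_0$ satisfies
\[
\T_0\begin{pmatrix}B&0\\0&\diag(w)\end{pmatrix}=\frac\beta p\begin{pmatrix}\sum_iw_iP_i&0\\0&\diag(\tr P_iB)\end{pmatrix}.
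\]
Let $w$ be the Perron vector of $[\tr P_iP_l]$. The entries of this matrix lie in $[c_0p,p]$. Hence $c_0pN\le\mu\le pN$, and $w$ can be scaled so that $c_0\le w_i\le1$. Put
\[
\Omega=\diag\Big(\mu^{-1/2}\sum_iw_iP_i,\ \diag(w)\Big).
\]
Then $\T_0(\Omega)=(\beta\sqrt\mu/p)\,\Omega$. The eigenvalues of $\Omega$ are bounded above and away from zero, so a constant multiple of $\Omega$ is an admissible weight.

Let $Y=(I+V_0)^{-1/2}\xi$ be the whitened data. For the whitened family, $v=O(1/n)$ and $\T(\Omega)$ lies between $(1+\|V_0\|)^{-1}\T_0(\Omega)$ and $\T_0(\Omega)$. Thus Theorem \ref{thm} applies under (b), with $\lambda=\beta/\beta_c$. Lemma \ref{mom}(iii) gives $n\kappa=O(1)$.

The relative entropy of $\xi$ with respect to pure noise is
\[
D(Y)+\tfrac12\tr\big(V_0-\log(I+V_0)\big)\le D(Y)+\tfrac14\tr V_0^2 .
\]
Also $\E(\hat u^Tu)^2\le n\rho(Y)$. This proves (i).

Let $\beta>\beta_c$. By Theorem \ref{thm}(iii), the total variation distance between $\xi$ and $\N(0,I+V_0)$ tends to one. The law $\N(0,I)$ has bounded relative entropy with respect to $\N(0,I+V_0)$, and is therefore contiguous to it. This gives the first assertion of (ii).

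For the second, work at $q=0$ and at a time $t$ satisfying \eqref{goodt}. Put $\tilde u=(u,0)$ and $C'=\E[\tilde u\tilde u^T\mid\F]$. The whitened forms are linear in $f$, so integration by parts in $f$ alone gives
\[
\E s^TU=\E\tr[(I+H)\R(C')],\qquad\R(\E C')=V .
\]
Insert this in $k=\E s^TZ+\E s^TU$, and use Lemma \ref{mom}(iii):
\[
\I=-\E\tr\big[H\,\R(C'-\E C')\big]\le\big(2Lv\,h\,\E\|C'\|_F^2\big)^{1/2}.
\]
Hence $\E\|C'\|_F^2\ge cn^2$. Inequality \eqref{top} holds for $C'$ as well, so $\E\|C'\|\ge cn$. By Jensen's inequality, $\E\|\E[uu^T\mid\xi]\|\ge cn$. Take $\hat u$ to be a top eigenvector of $\E[uu^T\mid\xi]$. \qed

\section{Appendix}

We use the Gaussian Poincar\'e inequality, hypercontractivity, the logarithmic Sobolev inequality $D\le\I/2$, and Talagrand's inequality $W_2^2(\cdot,G)\le2D(\cdot)$; see \cite{BGL}. We also use the noncommutative Khintchine inequality \cite[Section 9.8]{Pis}. It states that for a real matrix $M$ with centered jointly Gaussian entries and an integer $l\ge1$,
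\[
\E\tr(M^TM)^l\le(K_0l)^l\max\big\{\tr(\E M^TM)^l,\ \tr(\E MM^T)^l\big\},
\]
where $K_0$ is universal. If the dimensions of $M$ are polynomial in $n$, the choice $l=\lceil\log n\rceil$ gives $\E\|M\|=O(\sqrt{\log n})\max\{\|\E M^TM\|,\|\E MM^T\|\}^{1/2}$.

\begin{lemma}\label{calc}
The functions $a$ and $\I$ are continuously differentiable on $[0,1)\times(0,\infty)$, and \eqref{der} holds. For $q\le1/2$,
\[
D(q,t)\le D(0,t)+q\,a(q,t).
\]
\end{lemma}

\begin{proof}
Condition on $X_q$, and let $\varphi=p/\gamma$. Both $\varphi$ and $\varphi m$ solve the Ornstein--Uhlenbeck equation $\partial_t\phi=\frac12(\Delta_y-y^T\nabla)\phi$. Integrating by parts against $\gamma$ gives
\[
\partial_t\int\frac{(\varphi m)^T\Omega(\varphi m)}\varphi\,\gamma\,dy=-\int\|\Omega^{1/2}\nabla m\|_F^2\,\varphi\gamma\,dy .
\]
Hence $-\partial_ta\ge d$. The formulas $-\partial_tD=\I/2$ and $-\partial_t\I=\I+h$ are the de Bruijn and Bakry--\'Emery identities for this flow \cite[Chapter 5]{BGL}, averaged over $X_q$.

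Now fix $t$, and use the filtration generated by $Y_t$ and $(X_u)_{u\le q}$. By the Markov property, the conditional law of $X$ in this filtration is its conditional law given $\F$. The Brownian bridge formula gives
\[
dX_q=\frac{m-X_q}{1-q}\,dq+dB_q,
\]
where $B$ is a Brownian motion of this filtration. Up to normalization, the conditional density of $X$ at $x$ depends on $X_q$ only through the factor $\exp(x^TX_q/(1-q))$. So for a polynomial $\phi(X,Y_t)$, It\^o's formula shows that the martingale $\E[\phi\mid\F]$ has differential $(1-q)^{-1}\cov(\phi,X\mid\F)\,dB_q$. Taking $\phi=X$ and $\phi=\Sigma^{-1}Z-Y_t$ gives
\[
\partial_qa=\frac{\E\tr(C\Omega C)}{(1-q)^2}\ge b,\qquad\partial_q\I=\frac{\E\|\cov(\Sigma^{-1}Z,X\mid\F)\|_F^2}{(1-q)^2}\ge0 .
\]
All these derivatives are expectations of polynomials in conditional moments. They are continuous in $(q,t)$ by uniform integrability.

Finally, $D(q,t)-D(0,t)$ is the mutual information between $X_q$ and $Y_t$. By Girsanov's theorem it is at most
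\[
\frac12\int_0^q\frac{\E|m_u-X_u|^2}{(1-u)^2}\,du\le\frac q{2(1-q)}\,a(q,t),
\]
where $m_u$ is the conditional mean at $(u,t)$.
\end{proof}

\begin{lemma}\label{mom}
Assume \eqref{L}. With $K$ depending only on $L$:
\begin{itemize}
\item[(i)] $\var(Y^TVY)\le Kn$.
\item[(ii)] $\E\tr\R(XX^T)^3\le Kn$ and $\E\|\Gamma_I\|_F^2\le K\sqrt{an}$.
\item[(iii)] $\theta\le2Lv$, and $\|\R(B)\|_F^2\le2Lv\|B\|_F^2$ for all symmetric $B$. In particular, $\kappa\le2Lv$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) After a rotation of $\RR^k$, we may assume that $V$ is diagonal. The joint cumulant of $(Y_i,Y_i,Y_j,Y_j)$ is
\[
2\tr(A_i^2A_j^2)+\tr(A_iA_jA_iA_j)\le3\tr(A_i^2A_j^2).
\]
Since $0\le V_{ii}\le1$, we get $\var(Y^TVY)\le2\tr V^2+3\tr\T(I)^2\le Kn$.

(ii) We have $\R(XX^T)=M(X)^TM(X)$. The Gaussian matrix $M=M(X)$ satisfies $\E M^TM=2V$ and $\E MM^T=\T(I)$. The Khintchine inequality with $l=3$ gives the first bound. Since $M(m)=\E[M(X)\mid\F]$ and Schatten norms are convex, $\E\tr\Gamma_I^3\le Kn$ as well. Also $\E\tr\Gamma_I\le La$. By the Cauchy--Schwarz inequality,
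\[
\E\tr\Gamma_I^2\le(\E\tr\Gamma_I)^{1/2}(\E\tr\Gamma_I^3)^{1/2}\le K\sqrt{an}.
\]

(iii) The map $c\mapsto\sum_ic_iA_i$, from $\RR^k$ to matrices with the Frobenius norm, has squared norm $2v$. Given vectors $b_1,\dots,b_k$, put $B_l=\sum_i(b_i)_lA_i$ for $l\le n$. Then
\[
\Big|\sum_{i,j}(A_ib_j)^T\Omega(A_jb_i)\Big|=\Big|\sum_{l,l'}(B_le_{l'})^T\Omega(B_{l'}e_l)\Big|\le\|\Omega\|\sum_l\|B_l\|_F^2\le2v\|\Omega\|\sum_i|b_i|^2 .
\]
The adjoint map has the same norm, so
\[
\|\R(B)\|_F^2\le2v\sum_j\|BA_j\|_F^2\le2Lv\|B\|_F^2 .\qedhere
\]
\end{proof}

\end{document}
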